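\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title{A Short Proof of the Triangular Normal Form for $x$-Flat Control-Affine Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns smooth control-affine systems with two inputs and a given $x$-flat output. Gst\"ottner, Kolar and Sch\"oberl have shown that, locally around generic points, such a system is static feedback equivalent to a certain triangular form with this output as top variables if and only if a sequence of codistributions is completely integrable. We give a short self-contained proof of their theorem, based on a dimension count and a single wedge product. The form is built one equation at a time, and each additional coordinate is a coefficient of the preceding equation. The transformation is therefore found without integration.
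\end{abstract}

\section{Introduction}
Differential flatness, due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}, is the property that the state and the input of a control system can be recovered from a suitable output and finitely many of its time derivatives. Such a flat output makes trajectory planning and tracking easy, but it is usually hard to find. This explains the interest in triangular forms, which display a flat output as their top variables. Examples are the Brunovsk\'y normal form \cite{JR80}, the chained form \cite{MR94} and the extended chained form \cite{SPR15,LNR16}.

For control-affine two-input systems
\begin{equation}\label{eq:sys}
\dot x=f(x)+g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=n,
\end{equation}
Gst\"ottner, Kolar and Sch\"oberl \cite{GKS24} found a triangular form that includes all three. Their main theorem decides, locally around generic points, whether a given flat output $\varphi(x)$ is compatible with this form. The criterion is the integrability of a sequence of codistributions. Further properties of the form are studied in \cite{HGS25,Hartl26}.

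The sufficiency proof in \cite{GKS24} has three stages. It first imports from earlier work, see \cite{GKS20,GKS23}, a description of the time derivatives of $\varphi$, which fixes the length of the sequence and the ranks of its members. It then straightens out all the codistributions simultaneously. Finally, it recovers the system equations by exchanging bases and taking Lie derivatives of codistributions. The proof sketched in \cite{HGS26} for three inputs takes the same route.

In this note, we replace these stages by one induction. Suppose that the coordinates $z^1,\ldots,z^l$ have been found and that the next equation reads $\dot z^l=a(x)+b(x)v^1$, where $v^1$ is the first new input. A dimension count shows that the next codistribution has the basis $\D z^1,\ldots,\D z^l,\D a+v^1\D b$. If it is integrable, then $a$ and $b$ together contain exactly one new function of the state, so one of them can serve as $z^{l+1}$. Neither the description of the derivatives of $\varphi$ nor a straightening of codistributions is needed. The same dimension count proves necessity, whose verification is left to the reader in \cite{GKS24}.

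The theorem itself is due to \cite{GKS24}. It is also remarked there that, once the form has been reached, one coefficient in each equation can be normalized to the next coordinate. We use this normalization to construct the form. Differentiating outputs until a further input appears, and counting ranks along the way, is the pattern of the structure algorithm \cite{Singh81,DGM89}. Case distinctions on the coefficients of the equations are familiar from classifications in low dimensions \cite{Pomet97,NGR22}, and the argument that ends our induction is a version of one in \cite{GKS23}.

Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:form} states the theorem. Section~\ref{sec:procedure} describes the resulting procedure, which is applied to two examples in Section~\ref{sec:examples}. The proof is given in Section~\ref{sec:proof}.

\section{Notation and Flatness}\label{sec:notation}
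We adopt the setting of \cite{GKS24}. All objects are smooth and all statements are local around generic points. In particular, codistributions have constant rank, and each of the finitely many functions that we test vanishes either identically or nowhere.

We work on a manifold with coordinates $(x,u,u_{[1]},\ldots,u_{[l_u]})$, where $l_u$ is sufficiently large. Here $h_{[\alpha]}$ is the $\alpha$-th time derivative of $h$ along \eqref{eq:sys}, and $\dot h=h_{[1]}$. The list $h,\ldots,h_{[\alpha]}$ is abbreviated by $h_{[0,\alpha]}$ and is empty for $\alpha=-1$. For a pair of functions, $\alpha$ may be a pair of integers, one for each component. Static feedback equivalence means equivalence under invertible transformations $z=\Phi_x(x)$, $v=\Phi_u(x,u)$. For every such new input $v$, the functions $x,v,v_{[1]},\ldots$ are again coordinates.

A codistribution is completely integrable if it is locally spanned by differentials of functions $h^i$. If $\omega^1,\ldots,\omega^p$ is any basis of such a codistribution, then
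\begin{equation}\label{eq:wedge}
\D\omega\wedge\omega^1\wedge\cdots\wedge\omega^p=0
\end{equation}
for each of its 1-forms $\omega$, because $\omega=\sum_i\lambda_i\D h^i$ gives $\D\omega=\sum_i\D\lambda_i\wedge\D h^i$.

\begin{definition}
A pair $\varphi=(\varphi^1(x),\varphi^2(x))$ is an $x$-flat output of \eqref{eq:sys} if, for some $r$, both $x$ and $u$ are locally smooth functions of $\varphi_{[0,r]}$.
\end{definition}

It is a standard fact that the differentials $\D\varphi_{[0,\beta]}$ are then linearly independent for every $\beta$, see e.g.\ \cite{KSS16}. We recall the reason. For $\beta\geq r$, their span contains $\D u_{[0,\beta-r]}$ and so has rank at least $2(\beta-r+1)$. A linear relation on an open set could be solved for a differential of highest order, say $\D\varphi^1_{[\gamma]}$. Differentiating it repeatedly with respect to time would eliminate all $\D\varphi^1_{[\alpha]}$ with $\alpha\geq\gamma$. The rank would then be at most $\beta+1+\gamma$, which is impossible for large $\beta$.

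\section{Triangular Normal Form}\label{sec:form}
Let $\varphi$ be an $x$-flat output of \eqref{eq:sys}. The relative degree $k_i$ of $\varphi^i$ is the order of its first time derivative that depends on $u$. It is finite, since there are at most $n$ independent functions of $x$. Put $K=(k_1,k_2)$ and $k=k_1+k_2$. For $j\geq0$, define
\begin{equation}\label{eq:PQ}
\begin{aligned}
P_j&=\Span{\D\varphi_{[0,K-1+j]}},\\
Q_j&=P_j\cap\Span{\D x}.
\end{aligned}
\end{equation}
By the independence recalled above,
\begin{equation}\label{eq:rank}
\operatorname{rank}P_j=k+2j.
\end{equation}
The triangular form of \cite{GKS24} is
\begin{equation}\label{eq:form}
\begin{aligned}
\dot z^i&=z^{i+1}, &&1\leq i<k,\ i\neq k_1,\\
\dot z^{k_1}&=v^1,\\
\dot z^l&=a^l(z^1,\ldots,z^{l+1})\\
&\quad+b^l(z^1,\ldots,z^{l+1})v^1, &&k\leq l<n,\\
\dot z^n&=v^2,
\end{aligned}
\end{equation}
subject to the conditions\footnote{The second alternative is misprinted as a repetition of the first in the statement in \cite{GKS24}. The text following that statement has it as given here.}
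\begin{equation}\label{eq:reg}
\begin{gathered}
b^k\neq0,\\
\partial_{z^{l+1}}a^l\neq0\ \text{ or }\ \partial_{z^{l+1}}b^l\neq0,\qquad k\leq l<n.
\end{gathered}
\end{equation}
For $k=n$, these conditions are void and \eqref{eq:form} is the Brunovsk\'y normal form.

\begin{theorem}[{\cite[Thm.~2]{GKS24}}]\label{thm:main}
Let $\varphi$ be an $x$-flat output of \eqref{eq:sys}. Locally around generic points, \eqref{eq:sys} is static feedback equivalent to \eqref{eq:form}, \eqref{eq:reg} with $\varphi=(z^1,z^{k_1+1})$ if and only if $Q_0,\ldots,Q_{n-k}$ are completely integrable.
\end{theorem}

The codistributions $Q_0,\ldots,Q_{n-k}$ are those written $Q_{K-1},\ldots,Q_{R-1}$ in \cite{GKS24}, where $R=K+n-k$. As in that paper, the flat output need not be minimal. We do not assume any knowledge of the ranks of the $Q_j$.

\section{Computing the Transformation}\label{sec:procedure}
The first $k$ coordinates and the first input in \eqref{eq:form} are dictated by the flat output:
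\begin{equation}\label{eq:start}
\begin{aligned}
(z^1,\ldots,z^k)&=\bigl(\varphi^1_{[0,k_1-1]},\varphi^2_{[0,k_2-1]}\bigr),\\
v^1&=\varphi^1_{[k_1]}.
\end{aligned}
\end{equation}
The function $v^1$ is affine in $u$ and depends on $u$. After renumbering the inputs if necessary, $(v^1,u^2)$ is therefore a new input, and the system is still control-affine. Starting with $l=k$, proceed as follows.
\begin{enumerate}
\item Compute
\begin{equation}\label{eq:row}
\dot z^l=a(x)+b(x)v^1+c(x)u^2.
\end{equation}
If $c\neq0$, set $v^2=\dot z^l$ and stop. The transformation is complete.
\item If $\D a\wedge\D b\wedge\D z^1\wedge\cdots\wedge\D z^l\neq0$, stop. The flat output $\varphi$ is not compatible with \eqref{eq:form}.
\item Otherwise, choose as $z^{l+1}$ one of the functions $a$, $b$ that is independent of $z^1,\ldots,z^l$. Increase $l$ by one and return to 1).
\end{enumerate}
Only differentiations and algebraic operations occur. The procedure is justified in Section~\ref{sec:proof}.

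\section{Examples}\label{sec:examples}
The planar VTOL aircraft, see e.g.\ \cite{FLMR99,HGS25}, is given by
\begin{align*}
\ddot p_1&=-u^1\sin\theta+\epsilon u^2\cos\theta,\\
\ddot p_2&=u^1\cos\theta+\epsilon u^2\sin\theta-1,\\
\ddot\theta&=u^2.
\end{align*}
It has $n=6$ and the flat output $\varphi=(p_2+\epsilon\cos\theta,\ p_1-\epsilon\sin\theta)$ with $K=(2,2)$. Where $\sin\theta\cos\theta\neq0$, we obtain
\[
v^1=(u^1-\epsilon\dot\theta^2)\cos\theta-1,\qquad \dot z^4=-(1+v^1)\tan\theta.
\]
Thus $a=b=-\tan\theta$, and we take this function as $z^5$. Its derivative contains no input, so $z^6=-\dot\theta/\cos^2\theta$. The derivative of $z^6$ contains $u^2$ and becomes $v^2$. The last three equations of \eqref{eq:form} are
\[
\dot z^4=z^5+z^5v^1,\qquad \dot z^5=z^6,\qquad \dot z^6=v^2.
\]

For a negative answer, consider
\begin{gather*}
\dot x^1=u^1,\qquad \dot x^2=x^3+x^4u^1,\\
\dot x^3=-x^5u^1,\qquad \dot x^4=x^5,\qquad \dot x^5=u^2,
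\end{gather*}
a special case of a system from \cite{NGR22} that is discussed in \cite{GKS24}. Since $\ddot x^2=x^4\dot u^1$, the pair $(x^1,x^2)$ is a flat output where $\dot u^1\neq0$. The first step gives $a=x^3$ and $b=x^4$, and the procedure stops in 2).

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $z^1,\ldots,z^k$ and $v^1$ be as in \eqref{eq:start}, with $(v^1,u^2)$ as input. Call a tuple of functions $(z^1,\ldots,z^l)$, $l\geq k$, that begins with these $k$ functions \emph{triangular} if
\[
\dot z^i\text{ is a function of }z^1,\ldots,z^{i+1},v^1\text{ for all }i<l.
\]
The tuple $(z^1,\ldots,z^k)$ is triangular. Further entries are allowed to depend on the input.

\begin{lemma}\label{lem:basis}
If $(z^1,\ldots,z^{k+j})$ is triangular, then the differentials $\D z^1,\ldots,\D z^{k+j},\D v^1_{[0,j-1]}$ form a basis of $P_j$.
\end{lemma}
\begin{IEEEproof}
By the chain rule and induction on $i=0,\ldots,j$, the entries of $\varphi_{[0,K-1+i]}$ are functions of $z^1,\ldots,z^{k+i}$ and $v^1_{[0,i-1]}$. Hence $P_j$ lies in the span of the $k+2j$ listed differentials. By \eqref{eq:rank}, its rank is $k+2j$.
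\end{IEEEproof}

\smallskip
\textit{Necessity.} In \eqref{eq:form} with $\varphi=(z^1,z^{k_1+1})$, the relations \eqref{eq:start} hold, and $(z^1,\ldots,z^{k+j})$ is a triangular tuple of functions of $x$ for $0\leq j\leq n-k$. The differentials $\D v^1_{[\alpha]}$ are independent modulo $\Span{\D x}$. Lemma~\ref{lem:basis} therefore gives $Q_j=\Span{\D z^1,\ldots,\D z^{k+j}}$, which is completely integrable.

\smallskip
\textit{Sufficiency.} Let $(z^1,\ldots,z^l)$, $l=k+j$, be a triangular tuple of functions of $x$, beginning with $l=k$. By Lemma~\ref{lem:basis}, the form $\Omega=\D z^1\wedge\cdots\wedge\D z^l$ is non-zero. Write $\dot z^l$ as in \eqref{eq:row}.

\smallskip
\textit{Case $c=0$.} We have $\D\dot z^l=\omega+b\,\D v^1$ with
\[
\omega=\D a+v^1\D b\in\Span{\D x}.
\]
The tuple $(z^1,\ldots,z^l,\dot z^l)$ is trivially triangular. By Lemma~\ref{lem:basis}, the forms $\D z^1,\ldots,\D z^l,\omega,\D v^1_{[0,j]}$ are thus a basis of $P_{j+1}$, and so $\D z^1,\ldots,\D z^l,\omega$ are a basis of $Q_{j+1}$. In particular $l<n$, so $Q_{j+1}$ is completely integrable by assumption. Now \eqref{eq:wedge} yields
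\begin{equation}\label{eq:key}
0=\D\omega\wedge\omega\wedge\Omega=\D v^1\wedge\D b\wedge\D a\wedge\Omega.
\end{equation}
Since $a$, $b$ and the $z^i$ depend on $x$ only, this means that $\D b\wedge\D a\wedge\Omega=0$.

On the other hand, $\omega\wedge\Omega\neq0$, so one of the functions $a$, $b$ is independent of $z^1,\ldots,z^l$. Call it $z^{l+1}$. The differential of the other one lies in $\Span{\D z^1,\ldots,\D z^{l+1}}$, so both are functions of $z^1,\ldots,z^{l+1}$. Hence $(z^1,\ldots,z^{l+1})$ is a triangular tuple of functions of $x$, and \eqref{eq:row} is the $l$-th equation of \eqref{eq:form}, with $\partial_{z^{l+1}}a=1$ or $\partial_{z^{l+1}}b=1$. For $l=k$ we also have $b\neq0$, because $\dot z^k=\varphi^2_{[k_2]}$ depends on the input.

\smallskip
\textit{Case $c\neq0$.} With $v^2=\dot z^l$, the pair $v=(v^1,v^2)$ is a new input, and $\dot z^1,\ldots,\dot z^l$ are functions of $z^1,\ldots,z^l$ and $v$. All time derivatives of $\varphi$ are therefore functions of $z^1,\ldots,z^l,v,v_{[1]},\ldots$, and by flatness so is $x$. As $x,v,v_{[1]},\ldots$ are coordinates, it follows that $\Span{\D x}=\Span{\D z^1,\ldots,\D z^l}$. Hence $l=n$, and $(z,v)$ is the required transformation.

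\smallskip
The first case increases $l$ and occurs only for $l<n$. The second case is therefore reached after finitely many steps, which proves the theorem.\hfill$\square$

\smallskip
This induction is the procedure of Section~\ref{sec:procedure}, and it uses integrability only through \eqref{eq:key}. If the procedure never stops in 2), it thus produces the form \eqref{eq:form}. If it does stop there, then \eqref{eq:key} fails and $Q_{j+1}$ is not completely integrable, so the necessity part rules out \eqref{eq:form} for the given flat output.

\begin{thebibliography}{99}

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' \emph{Int. J. Control}, vol.~61, no.~6, pp.~1327--1361, 1995.

\bibitem{FLMR99}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~5, pp.~922--937, 1999.

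\bibitem{JR80}
B.~Jakubczyk and W.~Respondek, ``On linearization of control systems,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, vol.~28, pp.~517--522, 1980.

\bibitem{MR94}
P.~Martin and P.~Rouchon, ``Feedback linearization and driftless systems,'' \emph{Math. Control Signals Syst.}, vol.~7, no.~3, pp.~235--254, 1994.

\bibitem{SPR15}
H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon, ``A flat triangular form for nonlinear systems with two inputs: Necessary and sufficient conditions,'' \emph{Eur. J. Control}, vol.~22, pp.~17--22, 2015.

\bibitem{LNR16}
S.~Li, F.~Nicolau, and W.~Respondek, ``Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness,'' \emph{Int. J. Control}, vol.~89, no.~1, pp.~1--24, 2016.

\bibitem{GKS24}
C.~Gst\"ottner, B.~Kolar, and M.~Sch\"oberl, ``A triangular normal form for $x$-flat control-affine two-input systems,'' in \emph{Proc. 28th Int. Conf. Methods and Models in Automation and Robotics (MMAR)}, 2024, pp.~298--303, arXiv:2403.15592.

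\bibitem{HGS25}
G.~Hartl, C.~Gst\"ottner, and M.~Sch\"oberl, ``On triangular forms for $x$-flat control-affine systems with two inputs,'' in \emph{Proc. 29th Int. Conf. System Theory, Control and Computing (ICSTCC)}, 2025, pp.~161--168, arXiv:2505.15562.

\bibitem{Hartl26}
G.~Hartl, ``Structural properties and control of flat systems: Quasi-static feedback linearization and triangular forms,'' Dissertation, Johannes Kepler University Linz, 2026, arXiv:2612.43368.

\bibitem{GKS20}
C.~Gst\"ottner, B.~Kolar, and M.~Sch\"oberl, ``On the linearization of flat two-input systems by prolongations and applications to control design,'' arXiv:1910.07215, 2019.

\bibitem{GKS23}
C.~Gst\"ottner, B.~Kolar, and M.~Sch\"oberl, ``A flat system possessing no $(x,u)$-flat output,'' arXiv:2206.03845, 2022.

\bibitem{HGS26}
G.~Hartl, C.~Gst\"ottner, and M.~Sch\"oberl, ``A structurally flat triangular form for three-input systems,'' arXiv:2604.02510, 2026.

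\bibitem{Singh81}
S.~N. Singh, ``A modified algorithm for invertibility in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~2, pp.~595--598, 1981.

\bibitem{DGM89}
M.~D. Di~Benedetto, J.~W. Grizzle, and C.~H. Moog, ``Rank invariants of nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~27, no.~3, pp.~658--672, 1989.

\bibitem{Pomet97}
J.-B. Pomet, ``On dynamic feedback linearization of four-dimensional affine control systems with two inputs,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~2, pp.~151--230, 1997.

\bibitem{NGR22}
F.~Nicolau, C.~Gst\"ottner, and W.~Respondek, ``Normal forms for $x$-flat two-input control-affine systems in dimension five,'' \emph{IFAC-PapersOnLine}, vol.~55, 2022.

\bibitem{KSS16}
B.~Kolar, M.~Sch\"oberl, and K.~Schlacher, ``Properties of flat systems with regard to the parameterization of the system variables by the flat output,'' \emph{IFAC-PapersOnLine}, vol.~49, no.~18, pp.~814--819, 2016.

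\end{thebibliography}

\end{document}
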